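\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\HT}{\mathrm{HT}}
\newcommand{\Jhat}{\hat J}
\newcommand{\ghat}{\widehat g}
\newcommand{\JW}{J^{\mathrm{WOR}}_{K}}
\newcommand{\Win}{\mathcal W}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sd}{sd}
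\DeclareMathOperator{\sgop}{sg}
\DeclareMathOperator{\Expo}{Exp}

\title{Minimax Sample Reuse\\
for the Plackett--Luce Best-of-$K$ Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating $\JW$, the expected best reward among $K$ Plackett--Luce
draws without replacement, and its policy gradient, from one pool of $n\ge K$
distinct items out of $M$. The rank-conditioned Horvitz--Thompson estimator of
Jolly and Xavier is unbiased on finite supports, but in general it has infinite
variance when $n<2K$, and its quadrature has no error bound. We determine the
best variance guarantee that any unbiased estimator based on the pool can offer.
Relative to a single size-$K$ draw, the optimal worst-case variance ratio is
exactly
\[
\gamma_{M,n,K}=\frac{\sum_{k=1}^{K}(M-k)^{-1}}{\sum_{k=1}^{n}(M-k)^{-1}}
\;\le\;\frac Kn\qquad(1\le K\le n<M),
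\]
and it is $K/n$ on countably infinite supports. Conditioning on the unordered
pool attains it, for the value (Theorem~\ref{thm:main}) and for the gradient
(Proposition~\ref{prop:gradient}). The ratio $K/n$ is already achieved by a small
change to the Horvitz--Thompson estimator: measure the threshold from the $K$-th
clock, then self-normalize. Both estimators obey Hoeffding's inequality with
effective sample size $n/K$ under every policy (Proposition~\ref{prop:mgf}).
Finally, quadrature grids that pass through the observed clocks keep value and
gradient \emph{exactly} unbiased with finitely many nodes. The number of nodes
needed for accuracy $\eps$ is polynomial in $n$ and $\log(1/\eps)$, uniformly in
$M$ and in the policy (Theorem~\ref{thm:finite}).
\end{abstract}

\section{Introduction}
\label{sec:intro}

A system that decodes $K$ distinct candidates from a policy $p_\theta$ and returns
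the best one earns, on average,
\[
\JW=\E\Big[\max_{i\in S_K}R_i\Big],
\]
where $S_K$ is a size-$K$ Plackett--Luce (PL) draw without replacement, as
produced by Gumbel-Top-$K$ sampling or Stochastic Beam Search \citep{kool2019}.
During training one often draws a larger pool of $n$ candidates, and would like
all $\binom nK$ of its $K$-subsets to contribute. For the i.i.d.\ version of the
objective this is done by a $U$-statistic \citep{walder2025}, whose variance is at
most $K/n$ times that of one group of $K$ samples \citep{hoeffding1948}. In that
setting, reuse never loses to spending the same $n$ reward evaluations on
independent groups.

\paragraph{The gap.}
\citet{jx2026} gave a sample-reuse estimator for $\JW$. Their main theorem says
that it is unbiased on a finite support, and they reduce it to a one-dimensional
integral. It has no counterpart of Hoeffding's guarantee. Its terms have infinite
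variance for $n<2K$, and at $n=2K$ their own experiments show it losing to
joint-score REINFORCE. They also leave open a quadrature error bound, countably
infinite supports, and the necessity of $n\ge2K$ for their gradient. They suggest
Rao--Blackwellizing over the unordered pool and defer its analysis. The
Rao--Blackwell theorem by itself says only that a pool of $n$ items is then no
worse than \emph{one} draw of $K$.

\paragraph{Two meanings of ``without replacement''.}
Bounds with effective sample size $n/K$ are known for \emph{uniform} sampling
without replacement; the most recent is due to \citet{ai2026}. There the draws are
exchangeable and all $K$-subsets of the pool have equal weight. PL draws are not
exchangeable, and their inclusion indicators can even be positively correlated
\citep[see][]{benhamou2018}. Nor is the uniform policy the worst case
(\S\ref{sec:checks}).

\paragraph{This note.}
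We prove that an unbiased reuse of a PL pool always pays for its reward
evaluations, and we find the optimal constant. The results are:
\begin{itemize}
\item two bounded, unbiased estimators, valid for all $K\le n<M\le\infty$, with
variance ratios at most $K/n$ and $\gamma_{M,n,K}$, and a lower bound showing that
no unbiased estimator based on the pool improves on $\gamma_{M,n,K}$
(Theorem~\ref{thm:main});
\item the same constants for the covariance matrix of the policy gradient
(Proposition~\ref{prop:gradient}), and an exponential-moment inequality that
extends that of \citet{ai2026} from uniform to arbitrary weights
(Proposition~\ref{prop:mgf});
\item finite algorithms that remain exactly unbiased, with explicit bounds on
error and variance (Theorem~\ref{thm:finite}); and
\item two lower bounds for the Horvitz--Thompson estimator: its variance can exceed
ours by a factor exponential in $K$ at $n=2K$, and under mild conditions its
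gradient does need $n\ge2K$ (\S\ref{sec:where}).
\end{itemize}
The note is theoretical and reports no experiments.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Objective.}
The support is a fixed set of $M\le\infty$ items, at most countable, and
$1\le K\le n<M$. The probabilities $p_i=p_\theta(i)>0$ sum to one, and
$p(V)=\sum_{i\in V}p_i$. Rewards are bounded and do not depend on $\theta$. Let
$Y_1,Y_2,\dots$ be successive PL draws: each is chosen from the remaining items
with probability proportional to $p$. Put
\[
S_k=\{Y_1,\dots,Y_k\},\qquad A(S)=\Pr(S_K=S),\qquad f(S)=\max_{i\in S}R_i ,
\]
so that $\JW=\E f(S_K)$. The \emph{pool} is $P=S_n$, and $r=1-p(P)$ is the mass
outside it. A sum $\sum_{S\subseteq P}$ always runs over $K$-subsets. With
$w_k=(M-1)/(M-k)$ for finite $M$ and $w_k=1$ for $M=\infty$, define
\begin{equation}
\gamma=\gamma_{M,n,K}=\frac{w_1+\dots+w_K}{w_1+\dots+w_n}.
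\label{eq:gamma}
\end{equation}
Then $\gamma\le K/n$, with strict inequality when $K<n<M<\infty$.

\paragraph{The coupled sampler.}
Give item $i$ an independent clock $T_i\sim\Expo(p_i)$; its Gumbel-perturbed
log-probability is $-\log T_i$. Since $\sum_i\Pr(T_i\le t)\le t$, the clocks can be
listed in increasing order $T_{(1)}<T_{(2)}<\cdots$ even when $M=\infty$, and they
ring in the order $Y_1,Y_2,\dots$. Write
\[
q_i(t)=1-e^{-p_it},\qquad T=T_{(K)},\qquad \tau=T_{(n+1)},\qquad U=\tau-T .
\]
We call $\tau$ the \emph{threshold} and $U$ the \emph{spacing}. By memorylessness,
given the past, $T_{(k)}-T_{(k-1)}$ is $\Expo(1-p(S_{k-1}))$ and independent of
$Y_k$, where $T_{(0)}=0$. So $T$ and $U$ can also be generated afterwards from the
ordered pool alone \citep[cf.][]{cohen2008,shi2020}.

For $S,V\subseteq P$ with $|S|=K$, define
\begin{equation}
a(S,t)=\sum_{j\in S}p_j\,e^{-(1-p(S\setminus j))t}\prod_{i\in S\setminus j}q_i(t),
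\qquad
b(V,u)=re^{-ru}\prod_{i\in V}q_i(u),
\label{eq:ab}
\end{equation}
and $B(V)=\int_0^\infty b(V,u)\,du$. Both $b$ and $B$ depend on $P$ through $r$.

\paragraph{The estimators.}
The estimator of \citet{jx2026} is
\[
\Jhat_{\HT}=\sum_{S\subseteq P}\frac{A(S)}{\prod_{i\in S}q_i(\tau)}\,f(S).
\]
We study a \emph{spacing estimator} and a \emph{pool estimator}. Each uses weights
normalized to sum to one over the $K$-subsets of $P$:
\begin{equation}
\pi_{\spc}(S)\propto\frac{A(S)}{\prod_{i\in S}q_i(U)},
\qquad
\pi_{\pool}(S)\propto A(S)\,B(P\setminus S).
\label{eq:weights}
\end{equation}
Fix a baseline $c\in\mathbb R$ and let $g(S)=(f(S)-c)\nabla\log A(S)$, where
$\nabla=\nabla_\theta$. Thus $g(S_K)$ is joint-score REINFORCE on one draw. For
$\bullet\in\{\spc,\pool\}$ set
\begin{equation}
\Jhat_\bullet=\sum_{S\subseteq P}\pi_\bullet(S)f(S),
\qquad
\ghat_\bullet=\sum_{S\subseteq P}\pi_\bullet(S)g(S),
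\tag{$\star$}
\end{equation}
and let $\rho_{\spc}=K/n$ and $\rho_{\pool}=\gamma$.

\paragraph{Regularity.}
Let $s_i=\nabla\log p_i$. Statements about gradients assume
\begin{equation}
\theta\mapsto p_\theta\in\ell^1\ \text{is Fr\'echet differentiable at }\theta,
\qquad \sum_ip_i\|s_i\|^2<\infty .
\tag{R}
\end{equation}
For finite $M$ this is ordinary differentiability. Error bounds use
\[
D=\sup_i|R_i-c|,\qquad
L_P=\max\Big\{\max_{i\in P}\|s_i\|,\ \|\nabla r\|/r\Big\}.
\]
The quantity $L_P$ is computable from the pool, and $L_P\le\sup_i\|s_i\|$ because
$\nabla r=\sum_{i\notin P}p_is_i$.

\paragraph{Exactness ledger.}
Section~\ref{sec:main} concerns the ideal estimators~($\star$), which contain
integrals. Section~\ref{sec:finite} replaces the integrals by finite sums. That
step introduces no bias; its only statistical cost is a controlled increase in
variance. Operation counts refer to real arithmetic with $\exp$ and $\log$, and we
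do not analyze rounding.

\paragraph{Practical recipe.}
Algorithm~1 lists the steps, using the grids and the recursion of
\S\ref{sec:finite}.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm~1: value and gradient from one pool.}
\begin{enumerate}\setlength\itemsep{1pt}
\item Sample the pool, record $T$ and $U$, and evaluate the $n$ rewards and
log-probabilities.
\item Build the grid $\mu$ through $T$. Take $\nu=\delta_U$ for the spacing
estimator, or the grid through $U$ for the pool estimator. Detach all nodes and
their weights.
\item Run the recursion~\eqref{eq:dp} to obtain a numerator $F$ and a normalizer
$Z$, with the factors $q_i(u)$ and $re^{-ru}$ detached.
\item Report $F/Z$ and backpropagate $-(F-cZ)/\sgop(Z)$, where $\sgop$ is the
stop-gradient.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Where normalization is needed}
\label{sec:where}

The Horvitz--Thompson weights are costly on both sides of the boundary $n=2K$.

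\begin{observation}[finite variance can be exponentially large]
\label{obs:exp}
Let $p$ be uniform and $2K\le n<M<\infty$. For every reward vector,
\[
\Var\Jhat_{\HT}\;\ge\;\Big(1-\frac nM\Big)^{2K}\,
\frac{n!\,(n-2K)!}{(n-K)!^2}\;\Var\Jhat_\bullet .
\]
At $n=2K$ the factor tends to $\binom{2K}{K}$ as $M\to\infty$. For $(n,K)=(16,8)$
this limit is $12870$.
\end{observation}

\begin{proof}
Both $\Jhat_\bullet$ equal the plain average $\bar f$ of $f$ over the $K$-subsets of
$P$, and $\Jhat_{\HT}=\omega\bar f$ with
\[
\omega=\frac{\binom nK}{\binom MK(1-e^{-\tau/M})^K}\ge\frac{n!}{(n-K)!}\,\tau^{-K}.
\]
Here $\tau$ is independent of $P$, and $\E\omega=1$ because $\Jhat_{\HT}$ is unbiased
for constant rewards. Hence
$\Var\Jhat_{\HT}=\E\omega^2\,\E\bar f^2-(\E\bar f)^2\ge\E\omega^2\Var\bar f$. The
$n+1$ exponential increments of $\tau$ have rates at least $1-n/M$, so
$(1-n/M)\tau$ is stochastically at most a Gamma$(n+1)$ variable. That variable has
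moment $(n-2K)!/n!$ of order $-2K$.
\end{proof}

For finite $M$, the joint density of the pool, the threshold item $j=Y_{n+1}$ and
$\tau$ is $d(P,j,\tau)=p_je^{-r\tau}\prod_{i\in P}q_i(\tau)$. The gradient estimator
of \citet{jx2026} is $\ghat_{\HT}=\nabla\Jhat_{\HT}+\Jhat_{\HT}\nabla\log d$, taken at
fixed $(P,j,\tau)$. They prove that it is square-integrable for $n\ge2K$ and ask
whether cancellation can rescue it below that range.

\begin{observation}[no cancellation below $n=2K$]
\label{obs:infinite}
Suppose that $n+2\le M<\infty$, that the rewards are nonnegative with at least
three positive, and that some $s_i\ne0$. If $n<2K$, then
$\E\|\ghat_{\HT}\|^2=\infty$.
\end{observation}

\begin{proof}
Since $\sum_ip_is_i=0$, there are items $j,j'$ with $s_j\ne s_{j'}$. Choose a pool
$P$ that avoids both and contains an item of positive reward. Then
\[
\ghat_{\HT}(P,j,\tau)-\ghat_{\HT}(P,j',\tau)=\Jhat_{\HT}(P,\tau)\,(s_j-s_{j'}).
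\]
As $q_i(\tau)\le\tau$, at each $\tau$ one of these two gradients has norm at least a
constant times $\tau^{-K}$. On $(0,1]$ both densities are at least a constant times
$\tau^n$. The second moment therefore dominates a positive multiple of
$\int_0^1\tau^{n-2K}d\tau=\infty$.
\end{proof}

\section{Unbiasedness with minimax variance (Theorem 1)}
\label{sec:main}

Call an estimator \emph{pool-based} if it depends on the rewards only through
$(R_i)_{i\in P}$. It may use the entire policy, all $M$ clocks and additional
randomness, and it need not be linear or efficiently computable.

\begin{theorem}[unbiasedness and the optimal variance ratio]
\label{thm:main}
Let $1\le K\le n<M\le\infty$.
\begin{itemize}
\item[(a)] $\Jhat_{\spc}=\E[f(S_K)\mid P,U]$ and $\Jhat_{\pool}=\E[f(S_K)\mid P]$. In
particular, both are unbiased for $\JW$.
\item[(b)] For every policy and every reward vector,
\[
\Var\Jhat_{\spc}\le\frac Kn\,\Var f(S_K),\qquad
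\Var\Jhat_{\pool}\le\gamma_{M,n,K}\,\Var f(S_K).
\]
\item[(c)] Suppose a pool-based estimator is unbiased and has variance at most
$\rho\Var f(S_K)$ for every policy on $M$ items and all rewards in $\{0,1\}$. Then
$\rho\ge\gamma_{M,n,K}$.
\end{itemize}
Parts (a) and (b) hold with any square-integrable function of $S_K$ in place of the
maximum.
\end{theorem}

The proof uses three lemmas. The first explains why the spacing is the right
threshold for self-normalized weights.

\begin{lemma}[factorization at the $K$-th clock]
\label{lem:factor}
The joint density of $(S_K,S_n,T,U)$ at $(S,P,t,u)$, for $S\subseteq P$, is
$a(S,t)\,b(P\setminus S,u)$. Moreover $A(S)=\int_0^\infty a(S,t)\,dt$.
\end{lemma}

\begin{proof}
We have $S_K=S$ and $T=t$ when some $j\in S$ rings at $t$, the rest of $S$ ring
earlier, and all other items ring later. The density of this event is
$\sum_{j\in S}p_je^{-p_jt}\,e^{-(1-p(S))t}\prod_{i\in S\setminus j}q_i(t)=a(S,t)$.
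Given it, the residual clocks $T_i-t$ for $i\notin S$ are independent $\Expo(p_i)$.
Then $S_n=P$ and $U=u$ when the smallest residual clock outside $P$, which is
$\Expo(r)$, equals $u$ and every residual clock in $P\setminus S$ is below $u$. This
has density $b(P\setminus S,u)$.
\end{proof}

We will use the symmetry of maximal correlation. For random elements $X,X'$ and
$\rho\ge0$,
\begin{equation}
\Var\E[\phi(X)\mid X']\le\rho\Var\phi(X)\ \ \forall\phi\in L^2
\quad\Longrightarrow\quad
\Var\E[\psi(X')\mid X]\le\rho\Var\psi(X')\ \ \forall\psi\in L^2 .
\label{eq:dual}
\end{equation}
Indeed, for centered $\psi$ and $\phi=\E[\psi\mid X]$, Cauchy--Schwarz gives
$\|\phi\|_2^2=\E\big[\psi\,\E[\phi\mid X']\big]\le\sqrt\rho\,\|\psi\|_2\|\phi\|_2$.

\begin{lemma}[two draws from a finite support]
\label{lem:two}
If $3\le M<\infty$, then for every function $\phi$,
\[
\Var\E[\phi(Y_1)\mid S_2]\le\frac{M-2}{2M-3}\,\Var\phi(Y_1).
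\]
\end{lemma}

\begin{proof}
We may assume $\sum_ip_i\phi_i=0$ and $\sum_ip_i\phi_i^2=1$. The numbers
$z_{ij}=p_ip_j(\phi_i-\phi_j)^2$, $i<j$, then sum to one. The two orderings of
$\{i,j\}$ have probabilities $x=p_ip_j/(1-p_i)$ and $x'=p_ip_j/(1-p_j)$. This pair
contributes $(\phi_i-\phi_j)^2xx'/(x+x')$ to the expected conditional variance, so
\[
\E\Var(\phi(Y_1)\mid S_2)=\sum_{i<j}\frac{z_{ij}}{2-p_i-p_j}.
\]
This is the two-draw variance formula of \citet{murthy1957}. Let $\eta=\min_ip_i$.
Applying Cauchy--Schwarz to the other $M-1$ probabilities, and using $M\ge3$,
\[
\sum_{i<j}z_{ij}(p_i+p_j)=\sum_ip_i^2(\phi_i^2+1)
\ge\eta+\frac{(1-\eta)^2}{M-1}\ge\frac1{M-1}.
\]
The function $x\mapsto1/(2-x)$ is convex and increasing on $[0,1]$. Jensen's
inequality gives $\E\Var(\phi(Y_1)\mid S_2)\ge(M-1)/(2M-3)$, and subtracting from one
proves the lemma.
\end{proof}

To treat the spacing, we also track the time elapsed since the $K$-th clock:
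\[
W_k=\big(S_k,\ (T_{(k)}-T_{(K)})_+\big),\qquad 0\le k\le n .
\]
The second coordinate is zero for $k\le K$. By memorylessness, $(W_k)$ is a Markov
chain. For $H>0$ write $\Ent H=\E[H\log H]-\E H\log\E H$.

\begin{lemma}[exchange of consecutive steps]
\label{lem:swap}
Let $1\le k<n$ and let $H$ be a square-integrable function of $W_{k+1}$.
Conditionally on $W_{k-1}$,
\[
\Var\E[H\mid W_k]\le\tfrac12\Var H .
\]
For bounded positive $H$, the same holds with $\Ent$ in place of $\Var$.
\end{lemma}

\begin{proof}
\emph{Restoring the duplicates.} Fix $W_{k-1}=(S,v)$. Take independent variables
$X_j\sim p(\cdot\mid S^c)$ and $E_j\sim\Expo(1-p(S))$ for $j\ge1$. They are the marks
and interarrival times of a Poisson process in which each item $i\notin S$ arrives
at rate $p_i$. The first arrivals of the items are independent $\Expo(p_i)$ clocks.
Hence, with $N=\min\{j:X_j\ne X_1\}$, we may realize the next two states as
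\begin{align*}
W_k&=\big(S\cup\{X_1\},\ v+\ind_{\{k>K\}}E_1\big),\\
W_{k+1}&=\big(S\cup\{X_1,X_N\},\ v+\ind_{\{k>K\}}E_1
+\ind_{\{k\ge K\}}(E_2+\dots+E_N)\big).
\end{align*}

\emph{The symmetry.} Let $\xi_j=X_j$ if $k\le K$, and $\xi_j=(X_j,E_j)$ if $k>K$.
Then $W_k$ and $\xi_1$ determine each other. Exchanging $\xi_1$ with $\xi_2$
preserves the joint law of all the variables. It changes neither $N$ nor
$\{X_1,X_N\}$, because either $X_1=X_2$ or $N=2$. It also preserves the time
coordinate of $W_{k+1}$: for $k\le K$ no $E_j$ moves, and for $k>K$ that coordinate
is $v+E_1+\dots+E_N$ with $N\ge2$. So $H$ is invariant, and one function $\psi$
satisfies $\E[H\mid\xi_j]=\psi(\xi_j)$ for $j=1,2$.

\emph{Conclusion.} Since $\xi_1$ and $\xi_2$ are independent, centered functions of
$\xi_1$ are orthogonal to centered functions of $\xi_2$. Bessel's inequality gives
$\Var H\ge2\Var\psi(\xi_1)$. For the entropy, normalize $\E H=1$. Then
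$\psi(\xi_1)\psi(\xi_2)$ also has mean one, and nonnegativity of relative entropy
gives
\[
0\le\E\Big[H\log\frac{H}{\psi(\xi_1)\psi(\xi_2)}\Big]=\Ent H-2\Ent\psi(\xi_1).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).} By Lemma~\ref{lem:factor}, the conditional law of $S_K$ given
$(P,U)$ is proportional to
\[
A(S)\,b(P\setminus S,U)=b(P,U)\,\frac{A(S)}{\prod_{i\in S}q_i(U)} .
\]
Its conditional law given $P$ is proportional to $A(S)B(P\setminus S)$. These are the
weights~\eqref{eq:weights}.

\emph{Part (b), spacing estimator.} Let $H$ be a square-integrable function of
$W_n$. By the Markov property, $H_k=\E[H\mid W_k]$ is a martingale. Put
$v_k=\E(H_k-H_{k-1})^2$. Applying Lemma~\ref{lem:swap} to $H_{k+1}$ and averaging
over $W_{k-1}$ gives $v_k\le\frac12(v_k+v_{k+1})$. Thus $v_1\le\dots\le v_n$, and
\[
\Var\E[H\mid S_K]=\sum_{k\le K}v_k\le\frac Kn\sum_{k\le n}v_k=\frac Kn\Var H .
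\]
By~\eqref{eq:dual}, the variable $\Phi=\E[f(S_K)\mid W_n]$ has variance at most
$(K/n)\Var f(S_K)$. The spacing $U$ is the time coordinate of $W_n$ plus
$T_{(n+1)}-T_{(n)}$, and this increment is conditionally independent of $S_K$ given
$W_n$. Therefore
\begin{equation}
\Jhat_{\spc}=\E[\Phi\mid P,U],\qquad \Jhat_{\pool}=\E[\Phi\mid P].
\label{eq:tower}
\end{equation}
This proves the bound $K/n$ for both estimators, and completes (b) when $M=\infty$.

\emph{Part (b), pool estimator with $M<\infty$.} Now let $H$ be a function of $S_n$,
and define $H_k=\E[H\mid S_k]$ and $v_k$ using the Markov chain $(S_k)$. Let $k<n$.
Given $S_{k-1}$, the items $Y_k,Y_{k+1}$ are the first two PL draws from
$M-k+1\ge3$ items, and $H_{k+1}$ depends only on the unordered pair.
Lemma~\ref{lem:two} and~\eqref{eq:dual} give
\[
v_k\le\frac{M-k-1}{2(M-k)-1}\,(v_k+v_{k+1}),
\qquad\text{that is,}\qquad
\frac{v_k}{w_k}\le\frac{v_{k+1}}{w_{k+1}} .
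\]
The $w$-weighted average of the nondecreasing sequence $v_k/w_k$ over $k\le K$ is at
most its weighted average over $k\le n$. This says
$\sum_{k\le K}v_k\le\gamma\sum_{k\le n}v_k$, and~\eqref{eq:dual} finishes the proof
of (b).

\emph{Part (c).} Let $\Jhat$ be such an estimator and fix $p$. When all rewards
vanish, $\Jhat$ has mean and variance zero, so it vanishes almost surely. Now give
item $1$ reward one and all other items reward zero. Put $x_k=\Pr(1\in S_k)$. On the
event $1\notin P$ the input of $\Jhat$ is unchanged, so $\Jhat=0$ almost surely
there. Cauchy--Schwarz gives $x_K^2=(\E\Jhat)^2\le x_n\E\Jhat^2$. Since
$\Var f(S_K)=x_K(1-x_K)$,
\begin{equation}
\rho\ge\frac{x_K(1-x_n)}{x_n(1-x_K)} .
\label{eq:lower}
\end{equation}
Let $p_1=\eta\downarrow0$. If $M<\infty$, make the other probabilities equal. If
$M=\infty$, make them all at most $\eta$. In both cases, if item $1$ is still
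available at step $k\le n$, it is drawn with probability $\eta w_k(1+O(\eta))$. So
$x_k=\eta(w_1+\dots+w_k)+O(\eta^2)$, and the right side of~\eqref{eq:lower} tends to
$\gamma$.
\end{proof}

\begin{remark}[other samplers]
Changing the sampler cannot improve on $K/n$ uniformly in $M$. Let $p$ be uniform,
and allow any adaptive procedure that evaluates at most $n$ rewards. When all
rewards vanish, some item is evaluated with probability at most $n/M$. Rewarding
that item alone and repeating the proof of~\eqref{eq:lower} gives
$\rho\ge\frac Kn\cdot\frac{M-n}{M-K}$.
\end{remark}

\begin{proposition}[policy gradient]
\label{prop:gradient}
Under \textup{(R)}, for all $1\le K\le n<M\le\infty$ and every baseline $c$, the
vector $g(S_K)$ is square-integrable, and
\[
\E\,\ghat_\bullet=\nabla\JW,\qquad
\Cov\ghat_\bullet\preceq\rho_\bullet\Cov g(S_K).
\]
Already for $c=0$, no unbiased pool-based gradient estimator satisfies such a bound
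on all instances with a constant below $\gamma$.
\end{proposition}

\begin{proof}[Proof idea]
Once $\E g(S_K)=\nabla\JW$ is justified, apply Theorem~\ref{thm:main} to each linear
functional of $g$. The PL denominators are bounded below uniformly over all
$K$-tuples, and this permits differentiation on an infinite support. The full proof
is in Appendix~\ref{app:gradient}.
\end{proof}

In particular $n\Cov\ghat_\bullet\preceq K\Cov g(S_K)$. Per reward evaluation, both
estimators are at least as efficient as joint-score REINFORCE with the same
baseline, in every parameter direction and on every instance. The entropy half of
Lemma~\ref{lem:swap} gives a matching statement about tails.

\begin{proposition}[concentration with effective sample size $n/K$]
\label{prop:mgf}
Let $f$ be any bounded function of $K$-subsets and $J=\E f(S_K)$. For every policy
and every $\lambda\in\mathbb R$,
\[
\log\E e^{\lambda(\Jhat_\bullet-J)}\le\frac nK\log\E e^{(K\lambda/n)(f(S_K)-J)} .
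\]
If $f$ takes values in $[0,1]$, then
$\Pr(|\Jhat_\bullet-J|\ge x)\le2e^{-2nx^2/K}$ for $x>0$.
\end{proposition}

\begin{proof}
Center $f$ so that $J=0$. Take $\Phi=\E[f(S_K)\mid W_n]$,
$H=e^{\lambda\Phi}/\E e^{\lambda\Phi}$ and $H_k=\E[H\mid W_k]$. By
Lemma~\ref{lem:swap}, the increments $e_k=\Ent H_k-\Ent H_{k-1}$ satisfy
$e_k\le\frac12(e_k+e_{k+1})$. Hence $\Ent H\ge(n/K)\Ent H_K$. Also
$\E[H\Phi]=\E[Hf(S_K)]=\E[H_Kf(S_K)]$. Therefore
\begin{align*}
\log\E e^{\lambda\Phi}=\lambda\E[H\Phi]-\Ent H
&\le\frac nK\Big(\E\big[H_K\tfrac{K\lambda}{n}f(S_K)\big]-\Ent H_K\Big)\\
&\le\frac nK\log\E e^{(K\lambda/n)f(S_K)},
\end{align*}
where the last step is the Gibbs variational inequality. Jensen's inequality
and~\eqref{eq:tower} transfer the bound to $\Jhat_\bullet$. If the range of $f$ has
length at most one, Hoeffding's lemma bounds the right side by $K\lambda^2/(8n)$,
and Chernoff's method gives the tail bound.
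\end{proof}

\section{A certified collapse with no quadrature bias (Theorem 2)}
\label{sec:finite}

We now evaluate~($\star$) in polynomial time. For measures $\mu,\nu$ on
$(0,\infty)$, put $A_\mu(S)=\int a(S,t)\,\mu(dt)$ and
$B_\nu(V)=\int b(V,u)\,\nu(du)$. Define
\begin{equation}
\Jhat_{\mu,\nu}=\frac1Z\sum_{S\subseteq P}A_\mu(S)B_\nu(P\setminus S)f(S),
\qquad
\ghat_{\mu,\nu}=\frac1Z\sum_{S\subseteq P}\nabla A_\mu(S)\,B_\nu(P\setminus S)(f(S)-c),
\label{eq:finite}
\end{equation}
where $Z=\sum_{S\subseteq P}A_\mu(S)B_\nu(P\setminus S)$ and $\mu$ is held fixed under
$\nabla$. When $\mu$ is Lebesgue measure, $\nu=\delta_U$ gives the spacing estimators
and Lebesgue $\nu$ gives the pool estimators.

All the integrands belong to one family, on which the trapezoidal rule in $\log t$
has a uniform \emph{relative} error. Fix $\eps\in(0,\frac12]$, and for integers
$m\ge1$ let
\[
\Lambda=\log(11/\eps),\qquad
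h_m=\frac{\pi}{\sqrt{\Lambda(\Lambda+m+1)}},\qquad
C_m=2(\Lambda+m+1).
\]

\begin{lemma}[uniform relative error]
\label{lem:quad}
Let $G(t)=t^\ell e^{-\alpha t}\prod_{i\in V}q_i(t)$, where $\alpha>0$, $\ell\ge0$ is an
integer and $\ell+|V|\le m$. Put $I=\int_0^\infty G$. For every $t_0>0$ and every
measurable $\Win\supseteq[e^{-\Lambda}/\alpha,\ C_m/\alpha]$,
\[
\Big|\,h_m\sum_{t\in t_0e^{h_m\mathbb Z}\cap\Win}tG(t)-I\,\Big|\le\eps I,
\qquad
\int_{(0,\infty)\setminus\Win}G\le\eps I .
\]
\end{lemma}

The proof is in Appendix~\ref{app:quad}.

\paragraph{Anchored grids.}
For $1\le j\le K$, let $\beta_j$ be one minus the total mass of the $j-1$ most
probable items of the pool. Define the windows
\[
\Win=\bigcup_{j=1}^K\big[e^{-\Lambda}/\beta_j,\ KC_{K+1}/\beta_j\big],
\qquad
\Win'=\big[e^{-\Lambda}/r,\ C_n/r\big].
\]
They depend on the sample only through $P$. With $h=h_{K+1}$, the grid
\emph{anchored at $T$} is
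\begin{equation}
\mu=\begin{cases}
h\sum_{t\in Te^{h\mathbb Z}\cap\Win}t\,\delta_t,&T\in\Win,\\[2pt]
\delta_T,&T\notin\Win.
\end{cases}
\label{eq:grid}
\end{equation}
For the spacing estimator take $\nu=\delta_U$. For the pool estimator define $\nu$
by~\eqref{eq:grid} with $(U,h_n,\Win')$ in place of $(T,h,\Win)$. Denote the
resulting quantities~\eqref{eq:finite} by $\Jhat^\eps_\bullet$ and
$\ghat^\eps_\bullet$. A grid of the form in the first line of~\eqref{eq:grid}, with
any anchor, is called \emph{full}. Write $\sd X=(\E\|X-\E X\|^2)^{1/2}$.

\begin{theorem}[exact unbiasedness with finitely many nodes]
\label{thm:finite}
Let $1\le K\le n<M\le\infty$ and $\bullet\in\{\spc,\pool\}$.
\begin{itemize}
\item[(a)] $\E\Jhat^\eps_\bullet=\JW$ and $\E\,\ghat^\eps_\bullet=\nabla\JW$.
\item[(b)] The anchored grids are full with probability at least $1-2\eps$. For
every pool and any full grids,
\[
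|\Jhat^\eps_\bullet-\Jhat_\bullet|\le8\eps D,\qquad
\|\ghat^\eps_\bullet-\ghat_\bullet\|\le24\eps KL_PD .
\]
\item[(c)] $\Var\Jhat^\eps_\bullet\le(\rho_\bullet+2\eps)\Var f(S_K)$, and
\[
\sd\ghat^\eps_\bullet\le\sqrt{\rho_\bullet+2\eps}\;\sd g(S_K)+8KD\sqrt{\eps\,\E L_P^2}.
\]
\item[(d)] The grid $\mu$ has $Q=O(K^{3/2}\log^2(n/\eps))$ nodes. The grid $\nu$ has
$Q'=1$ node for the spacing estimator and $Q'=O(n^{1/2}\log^2(n/\eps))$ nodes for the
pool estimator. The value, and coefficients expressing the gradient as a linear
combination of $(s_i)_{i\in P}$, are computable in $O(n\log n+nKQQ')$ operations.
All implied constants are absolute.
\end{itemize}
\end{theorem}

\begin{proof}
We treat the value here. Appendix~\ref{app:finitegrad} proves the gradient claims in
(a)--(c).

\emph{Exactness.} Label $T$ by its phase $\log T\bmod h$ if $T\in\Win$, and by its
exact value otherwise; the label also records which case occurred. Label $U$ in the
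same way for the pool estimator, and by its exact value for the spacing estimator.
Let $\mathcal O$ consist of $P$ and the two labels. It determines $\mu$ and $\nu$.
For any measurable $G\ge0$, substituting $t=e^x$ gives
\begin{equation}
\int_{\Win}G(t)\,dt=\int_0^h\Big(h\sum_{t\in e^{x+h\mathbb Z}\cap\Win}tG(t)\Big)\frac{dx}h .
\label{eq:phase}
\end{equation}
Apply this to the density in Lemma~\ref{lem:factor}, in each variable that is
labelled by a phase. It shows that the conditional law of $(S_K,T)$ given
$\mathcal O$ is
\begin{equation}
Z^{-1}\,a(S,t)\,\mu(dt)\,B_\nu(P\setminus S).
\label{eq:posterior}
\end{equation}
Hence $\Jhat^\eps_\bullet=\E[f(S_K)\mid\mathcal O]$, which is unbiased.

\emph{The windows are large enough.} Let $V\subseteq P$ with $|V|\le K-1$, and put
$\alpha=1-p(V)$. Rank the pool by decreasing probability, and let $j\le K$ be the
first rank missing from $V$. The item of rank $j$ has probability at most $\alpha$,
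and so does every later item. Thus $0\le\beta_j-\alpha\le(K-1)\alpha$, and
\begin{equation}
[e^{-\Lambda}/\alpha,\ C_{K+1}/\alpha]\subseteq\Win .
\label{eq:cover}
\end{equation}
Lemma~\ref{lem:quad} therefore applies to every summand of $a$ in~\eqref{eq:ab}. It
also applies to $b$ with the window $\Win'$. For full grids, simultaneously for all
subsets,
\begin{equation}
|A_\mu(S)-A(S)|\le\eps A(S),\qquad |B_\nu(V)-B(V)|\le\eps B(V).
\label{eq:relative}
\end{equation}

\emph{Accuracy.} Given $(S_K,P)$, the variables $T$ and $U$ are independent, with
densities $a/A$ and $b/B$. By Lemma~\ref{lem:quad}, each misses its window with
probability at most $\eps$. On full grids, \eqref{eq:relative} shows that the
normalized weight of $S$ in~\eqref{eq:finite} is at least
$\big(\frac{1-\eps}{1+\eps}\big)^2\pi_\bullet(S)\ge(1-4\eps)\pi_\bullet(S)$. The two
weight vectors are therefore within $8\eps$ in $\ell^1$. Since $|f-c|\le D$, the
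value bound in (b) follows.

\emph{Variance.} Let $\phi$ be any square-integrable function of $S_K$, and let
$\hat\phi(\mathcal O)$ be its mean under~\eqref{eq:posterior}. Form $\mathcal O^*$
from $\mathcal O$ by replacing the label of $T$ with an independent uniform phase.
For the pool estimator, do the same to the label of $U$.

Given $(S_K,P,U)$, the phase part of the law of the label of $T$ has density
$A_\mu(S_K)/A(S_K)\ge1-\eps$ with respect to the uniform phase, by~\eqref{eq:phase}
and~\eqref{eq:relative}. The analogous bound holds for the label of $U$ given
$(S_K,P)$. So the law of $(S_K,\mathcal O)$ dominates $1-2\eps$ times the law of
$(S_K,\mathcal O^*)$, and
\[
\E(\phi-\hat\phi(\mathcal O))^2
\ge(1-2\eps)\,\E(\phi-\hat\phi(\mathcal O^*))^2
\ge(1-2\eps)(1-\rho_\bullet)\Var\phi .
\]
The second inequality is Theorem~\ref{thm:main}(b). Indeed, $\mathcal O^*$ consists
of $P$ or $(P,U)$ together with independent noise, so no function of it predicts
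$\phi$ better than the ideal conditional expectation. Subtracting from $\Var\phi$
gives
\begin{equation}
\Var\E[\phi\mid\mathcal O]\le(\rho_\bullet+2\eps)\Var\phi .
\label{eq:finitevar}
\end{equation}

\emph{Node counts.} Each of the $K$ intervals of $\Win$ has logarithmic length
$\Lambda+\log(KC_{K+1})=O(\log(n/\eps))$, and $\Win'$ has logarithmic length of the
same order. Since $1/h_m=O(\sqrt m\,\Lambda)$, the bounds on $Q$ and $Q'$ follow.

\emph{The dynamic program.} Number the pool so that $R_1\le\dots\le R_n$. For a pair
of nodes $(t,u)$ and formal variables $y,z$, let
\[
\iota_j=z\big(q_j(t)+y\,p_je^{-p_jt}\big),\qquad o_j=e^{-p_jt}q_j(u).
\]
By~\eqref{eq:ab}, $a(S,t)\,b(P\setminus S,u)$ equals $e^{-rt}\cdot re^{-ru}$ times the
coefficient of $yz^K$ in $\prod_{j\in S}\iota_j\prod_{j\in P\setminus S}o_j$. Starting
from $Z_0=1$ and $F_0=0$, compute modulo $y^2$ and $z^{K+1}$
\begin{equation}
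Z_j=(o_j+\iota_j)Z_{j-1},\qquad F_j=o_jF_{j-1}+R_j\,\iota_jZ_{j-1}.
\label{eq:dp}
\end{equation}
A subset of $\{1,\dots,j\}$ that contains $j$ has maximum reward $R_j$. By induction,
$Z_j$ sums these products over all subsets of $\{1,\dots,j\}$, and $F_j$ sums them
over the nonempty subsets, weighted by the maximum reward. Extract the coefficients
of $yz^K$ in $Z_n$ and $F_n$, multiply by $e^{-rt}\cdot re^{-ru}$, and sum against
$\mu\otimes\nu$. The results are $Z$ and $F=Z\Jhat_{\mu,\nu}$. Each pair of nodes
costs $O(nK)$.

Finally, $Z\ghat_{\mu,\nu}$ is the derivative of $F-cZ$ with the grids and the factors
$q_j(u)$ and $re^{-ru}$ held fixed. Reverse-mode differentiation gives its $n$
partial derivatives in the variables $\log p_i$ at a constant multiple of the cost.
\end{proof}

If a worst-case error bound is preferred to exact unbiasedness, use full grids
anchored at $1$. The error bounds in (b) then hold on every sample.

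\begin{corollary}[sequences of unbounded length]
\label{cor:sequence}
Let the items be the finite outputs $y$ of an autoregressive policy with fixed
support. Suppose that, near $\theta$, the policy terminates almost surely and its
token log-probabilities are continuously differentiable, with gradients of norm at
most $L_0$. Suppose also that the length $|y|$ has a finite exponential moment at
$\theta$. Then Theorems~\ref{thm:main} and~\ref{thm:finite} and
Propositions~\ref{prop:gradient} and~\ref{prop:mgf} apply. Algorithm~1 needs only the
$n$ sampled sequences in order, their rewards, and their differentiable
log-probabilities.
\end{corollary}

\begin{proof}
Only (R) needs checking. We have $\|s_y\|\le L_0|y|$, which is square-integrable. For
$\|\theta'-\theta\|\le\delta$,
\[
\|\nabla p_{\theta'}(y)\|\le L_0|y|\,e^{\delta L_0|y|}\,p_\theta(y),
\]
and the right side is summable for small $\delta$. Dominated convergence gives
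differentiability in $\ell^1$.
\end{proof}

\paragraph{Origins of the machinery.}
Exponential-race integrals for PL set probabilities appear in \citet{cohen2008} and
\citet{kool2020}. The recursion~\eqref{eq:dp} is the reward-sorted program of
\citet{jx2026}, rewritten without divisions. The general error estimate for the
trapezoidal rule is classical \citep{trefethen2014}. Aligning a grid with the current
value of a random variable, so that no discretization bias arises, is a known Monte
Carlo device \citep[see, e.g.,][]{neal2003}. For $K=1$, \citet{cohen2008} obtain
unbiased approximations to the pool estimator by a different route, using a Markov
chain. Theorem~\ref{thm:finite} adds a node count that is uniform over policies,
together with control of the gradient and of the variance ratio.

\begin{proposition}[reductions]
\label{prop:reductions}
\leavevmode
\begin{itemize}
\item[(i)] $\Jhat_{\pool}=\E[\Jhat_{\HT}\mid P]$. Hence
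$\Var\Jhat_{\pool}\le\Var\Jhat_{\HT}$ on every instance.
\item[(ii)] For $K=1$, $\Jhat_{\pool}$ is the estimator of \citet{murthy1957}, and
\[
\Jhat_{\spc}=\frac{\sum_{i\in P}R_i\,p_i/q_i(\tau-T_{(1)})}{\sum_{i\in P}p_i/q_i(\tau-T_{(1)})}.
\]
Thus subtracting $T_{(1)}$ from the threshold removes the bias of the normalized
estimator of \citet{kool2019}.
\item[(iii)] For a uniform policy, both estimators equal
$\binom nK^{-1}\sum_j\binom{j-1}{K-1}R_j$, with the pool sorted by increasing reward.
This is the order-statistic estimator of \citet{walder2025}, with no additional
scalar factor.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The density of $(P,\tau)$ is $b(P,\tau)$. Therefore
$\E[1/\prod_{i\in S}q_i(\tau)\mid P]=B(P\setminus S)/B(P)$. By
Lemma~\ref{lem:factor}, $B(P)=\Pr(S_n=P)=\sum_{S\subseteq P}A(S)B(P\setminus S)$.
(ii) Here $A(\{i\})=p_i$, and Murthy's estimator is $\E[R_{Y_1}\mid P]$.
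(iii) The weights~\eqref{eq:weights} are constant, and $j$ is the largest index in
$\binom{j-1}{K-1}$ subsets.
\end{proof}

\section{Closed-form checks on finite models}
\label{sec:checks}

\begin{itemize}
\item \textbf{Three items.} Take $(M,n,K)=(3,2,1)$,
$p=(\eta,\frac{1-\eta}2,\frac{1-\eta}2)$ and $R=(1,0,0)$. The pool estimator equals
$(1+\eta)/(3-\eta)$ when $1\in P$, and zero otherwise. The event $1\in P$ has
probability $\eta(3-\eta)/(1+\eta)$. So the mean is $\eta$, as required, and the
variance ratio is $(1-\eta)/(3-\eta)$. This ratio is $1/4$ at the uniform policy and
increases to $\gamma_{3,2,1}=1/3$ as $\eta\downarrow0$.
\item \textbf{Small constants.} Table~\ref{tab:constants} evaluates the guarantees.
No finite ratio holds for $\Jhat_{\HT}$ at any $(M,n,K)$: it is random for constant
nonzero rewards, where $\Var f(S_K)=0$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Guaranteed variance ratios. The last column refers to positive rewards and
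follows from Remark~1 of \citet{jx2026}.}
\label{tab:constants}
\begin{tabular}{cccc}
\toprule
$(M,n,K)$ & pool (optimal) & spacing & $\Var\Jhat_{\HT}$\\
\midrule
$(3,2,1)$ & $1/3$ & $1/2$ & finite\\
$(4,3,2)$ & $5/11$ & $2/3$ & infinite\\
$(5,4,2)$ & $7/25$ & $1/2$ & finite\\
$(5,4,3)$ & $13/25$ & $3/4$ & infinite\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\label{sec:related}

\paragraph{(1) Independent and uniform samples.}
The factor $K/n$ for i.i.d.\ $U$-statistics is due to \citet{hoeffding1948}, and
\citet{dembo2001} give its maximal-correlation form for partial sums. For uniform
sampling without replacement, \citet{ai2026} prove the inequality of
Proposition~\ref{prop:mgf}, improving earlier bounds with $\lfloor n/K\rfloor$, and
deduce the variance ratio $K/n$. Their Corollary~3 is the uniform case of our
proposition. Their proof is an induction on the population size.

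\paragraph{(2) Weighted samples without replacement.}
For $K=1$, conditioning on the unordered sample and the variance ratio $1/n$ go back
to \citet{raj1956} and \citet{murthy1957}. The estimator reappears as subset
conditioning in \citet{cohen2008} and as the unordered set estimator in
\citet{kool2020}, who prove the case $K=1$ of Proposition~\ref{prop:reductions}(i).
The principle that a ratio estimator is unbiased when the sampling law is
proportional to its denominator is due to \citet{lahiri1951};
Lemma~\ref{lem:factor} shows that the spacing produces such a law. For general $K$
the closest work is \citet{jx2026}. The idea of conditioning on the pool for this
objective is theirs. They announce companion work on it, which we have not seen.

\paragraph{(3) What this note adds.}
To our knowledge, the following are new: the constant $\gamma_{M,n,K}$ and its
optimality, including for $K=1$; the $n/K$ variance and exponential-moment bounds for
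arbitrary weights and $K>1$; the spacing estimator; and the guarantees of
Theorem~\ref{thm:finite}. Two proof devices are borrowed. Realizing PL draws as the
distinct values of an i.i.d.\ sequence is standard, and \citet{benhamou2018} use it to
prove concentration for sums. Passing from a two-step inequality to a global one
follows the local-to-global method for random walks on simplicial complexes
\citep{alev2020,cryan2021}. That method removes a uniformly random element of a set.
The last PL draw is not uniform within the pool, and Lemmas~\ref{lem:two}
and~\ref{lem:swap} supply the two-step inequalities needed in this setting.

\paragraph{Application-domain context.}
Max@$K$ policy gradients for language models \citep{walder2025,takashiro2026} and
best-of-$K$ training for combinatorial optimization \citep{jx2026b} target
independent candidates. The present results apply when the deployed decoder samples
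without replacement.

\section{Discussion and open problems}
\label{sec:discussion}

\begin{itemize}
\item \textbf{Scope of optimality.} Theorem~\ref{thm:main}(c) concerns the worst-case
variance ratio. The pool estimator of the value also dominates $\Jhat_{\HT}$ on each
instance. We make no such instance-by-instance claim for $\Jhat_{\spc}$, or for either
gradient against $\ghat_{\HT}$.
\item \textbf{Choosing between the estimators.} For $M\gg n$ the constants $\gamma$
and $K/n$ nearly agree, and the spacing estimator needs only one grid. The pool
estimator never has larger variance, since $\Jhat_{\pool}=\E[\Jhat_{\spc}\mid P]$.
Bounds that quantify the further gain for concentrated policies would be useful.
\item \textbf{Baselines.} Our baseline is fixed before the pool is drawn. Baselines
computed from the pool itself, as in \citet{kool2020} and \citet{takashiro2026}, are
not analyzed here.
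\item \textbf{Numerics.} The factors $q_j$, $o_j$ and $p_je^{-p_jt}$
in~\eqref{eq:dp} lie in $[0,1]$, but their products can underflow. Also, $r=1-p(P)$
loses precision when the pool holds almost all the mass. A rounding analysis remains
open.
\end{itemize}

\appendix

\section{Full proof of Proposition~\ref{prop:gradient}}
\label{app:gradient}

Let $\delta$ be one minus the sum of the $n$ largest probabilities. It is positive
because $M>n$.

\emph{Differentiation.} An ordered $K$-tuple $y$ of distinct items has probability
$d_y(p)\prod_kp_{y_k}$, where $d_y(p)=\prod_{k\le K}(1-\sum_{l<k}p_{y_l})^{-1}$. On the
$\ell^1$-ball of radius $\delta/2$ about $p$, all these denominators are at least
$\delta/2$. So $d_y$ and its first two derivatives are bounded there uniformly in
$y$, and $p\mapsto(d_y(p))_y$ is Fr\'echet differentiable into $\ell^\infty$. The map
$p\mapsto(\prod_kp_{y_k})_y$ comes from a bounded multilinear map into $\ell^1$, so it
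is differentiable too. By the product rule and (R), $\theta\mapsto(A(S))_S$ is
differentiable in $\ell^1$. Pairing it with the bounded function $f-c$ gives
\[
\nabla\JW=\sum_{|S|=K}(f(S)-c)\nabla A(S)=\E g(S_K).
\]

\emph{Square-integrability.} For $V\subseteq P$ we have $1-p(V)=r+p(P\setminus V)$,
and hence
\begin{equation}
\|\nabla(1-p(V))\|\le L_P\,(1-p(V)).
\label{eq:rate}
\end{equation}
As in \citet{jx2026}, the probability of each ordering of $S\subseteq P$ therefore
has a score of norm at most $2KL_P$. The score of $A(S)$ is a convex combination of
these, so
\begin{equation}
\|\nabla\log A(S)\|\le2KL_P .
\label{eq:score}
\end{equation}
Since $r\ge\delta$ and $\nabla r=-\sum_{i\in P}p_is_i$, we have
$L_P\le\delta^{-1}\max_{i\in P}\|s_i\|$. Also $\Pr(i\in P)\le np_i/\delta$. Thus
$\E L_P^2\le n\delta^{-3}\sum_ip_i\|s_i\|^2<\infty$, and $g(S_K)$ is
square-integrable. Theorem~\ref{thm:main}(a,b), applied to $\langle v,g(S)\rangle$
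for each vector $v$, gives unbiasedness and the covariance bound.

\emph{Optimality.} Take $c=0$ and the policies from the proof of
Theorem~\ref{thm:main}(c). Introduce a scalar parameter by multiplying $p_1$ by
$e^\theta$ and renormalizing, and work at $\theta=0$. Then $s_1=1-\eta$, and
$s_i=-\eta$ for $i\ne1$. The PL denominators stay bounded away from zero as
$\eta\downarrow0$, and their scores are $O(\eta)$. If only item $1$ is rewarded, it
follows that $g(S)=\ind\{1\in S\}(1+O(\eta))$ uniformly in $S$. So the mean and the
variance of $g(S_K)$ both equal $x_K(1+O(\eta))$.

An unbiased estimator with ratio $\rho$ vanishes almost surely when all rewards are
zero. It therefore vanishes on the event $1\notin P$ here. By Cauchy--Schwarz its
variance is at least $(\E g(S_K))^2(1/x_n-1)$. Hence
$\rho\ge(x_K/x_n)(1+O(\eta))$, which tends to $\gamma$. \qed

\section{Proof of Lemma~\ref{lem:quad}}
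\label{app:quad}

We use the following result \citep[Theorem~5.1]{trefethen2014}. Let $\Gamma$ be
analytic in the strip $|\operatorname{Im}z|<d$ and tend to zero uniformly there as
$|z|\to\infty$. Suppose $\int_{\mathbb R}|\Gamma(x+iy)|\,dx\le C$ for all $|y|<d$.
Then for every $h>0$,
\[
\Big|h\sum_{j\in\mathbb Z}\Gamma(jh)-\int_{\mathbb R}\Gamma\Big|\le\frac{2C}{e^{2\pi d/h}-1}.
\]
By translation, the same bound holds for any shifted grid.

The argument below works for arbitrary positive rates $p_i$, so we may rescale $t$
and assume $\alpha=1$. Write $G(t)=e^{-t}\chi(t)$ and $h=h_m$. The function $\chi$ is
nondecreasing, and $\chi(t)\le2^m\chi(t/2)$. Since $\Lambda>3$, we have $h\le1$.

\emph{The infinite grid.} Let $\Gamma(z)=e^zG(e^z)$, which is entire, and let
$d=\sqrt{\Lambda/(\Lambda+m+1)}<1$. For $t=\varrho e^{iy}$ with $|y|<d$,
\[
|1-e^{-p_it}|\le\int_0^\varrho p_ie^{-p_iv\cos y}\,dv=\frac{q_i(\varrho\cos y)}{\cos y}.
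\]
Using $\cos y\ge e^{-y^2}$ for $|y|\le1$, and $(m+1)d^2\le\Lambda$, we obtain
\[
|\Gamma(x+iy)|\le(\cos y)^{-(m+1)}\,\Gamma(x+\log\cos y)
\le e^{\Lambda}\,\Gamma(x+\log\cos y).
\]
This gives the uniform decay and allows $C=e^\Lambda I$. Because $2\pi d/h=2\Lambda$,
every shifted infinite trapezoidal sum is within
$2e^\Lambda I/(e^{2\Lambda}-1)\le3e^{-\Lambda}I$ of $I$. In particular each such sum is
at most $2I$.

\emph{Small nodes.} Monotonicity gives $I\ge\chi(1)/e$, so $G\le eI$ on $(0,1]$. The
nodes $t<e^{-\Lambda}$ therefore contribute at most
$eI\,e^{-\Lambda}h/(1-e^{-h})\le6e^{-\Lambda}I$.

\emph{Large nodes.} For $t>C_m$,
\[
tG(t)\le2^{m+1}e^{-t/2}\,\tfrac t2G(\tfrac t2)\le e^{-\Lambda}\,\tfrac t2G(\tfrac t2).
\]
The points $t/2$ lie on another shifted grid, so these nodes contribute at most
$2e^{-\Lambda}I$.

The three errors total at most $11e^{-\Lambda}I=\eps I$, which is the first claim.
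Averaging it over the phase, as in~\eqref{eq:phase}, gives
$\int_\Win G\ge(1-\eps)I$, which is the second. \qed

\section{Gradient claims in Theorem~\ref{thm:finite}}
\label{app:finitegrad}

Let $\sigma(S,t)=\nabla\log a(S,t)$.

\begin{lemma}[score bounds on a grid]
\label{lem:scores}
For every $K$-subset $S\subseteq P$ and every full grid $\mu$:
\begin{itemize}
\item[(i)] $\int_0^\infty\sigma a\,dt=\nabla A(S)$;
\item[(ii)] $\int_0^\infty\|\sigma\|^2a\,dt\le5K^2L_P^2A(S)$, and the integral over the
complement of $\Win$ is at most $5\eps K^2L_P^2A(S)$;
\item[(iii)] $\|\nabla\log A_\mu(S)-\nabla\log A(S)\|\le8\eps KL_P$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $a(S,t)$ depends on $\theta$ only through $(p_i)_{i\in S}$. Its partial
derivatives in these variables are locally dominated by $C(1+t)e^{-\delta't}$ for
some $C,\delta'>0$. Differentiation under the integral and the chain rule give (i).

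Write $a=\sum_{j\in S}a_j$ as in~\eqref{eq:ab}, and put $\alpha_j=1-p(S\setminus j)$.
With $\varphi(x)=x/(e^x-1)\in(0,1)$,
\begin{equation}
\nabla a_j=a_j\Big(s_j-t\nabla\alpha_j+\sum_{i\in S\setminus j}\varphi(p_it)\,s_i\Big).
\label{eq:daj}
\end{equation}
By~\eqref{eq:rate}, $\|\nabla a_j\|\le L_P(K+\alpha_jt)\,a_j$. The product
$\chi=\prod_{i\in S\setminus j}q_i$ satisfies $t\chi'\le(K-1)\chi$. Integration by
parts then gives $\alpha_j\int t^ka_j\le(K-1+k)\int t^{k-1}a_j$ for $k\ge1$. Hence
\begin{equation}
\int(K+\alpha_jt)\,a_j\le2K\int a_j,\qquad
\int(K+\alpha_jt)^2a_j\le5K^2\int a_j .
\label{eq:moments}
\end{equation}
Jensen's inequality gives $\|\sigma\|^2a\le L_P^2\sum_j(K+\alpha_jt)^2a_j$. This proves
the first half of (ii).

Up to positive constants, each of $a_j$, $ta_j$, $t^2a_j$ and
\[
\varphi(p_it)\,a_j=p_ip_j\,t\,e^{-(1-p(S\setminus\{i,j\}))t}\prod_{l\in S\setminus\{i,j\}}q_l(t)
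\]
has the form in Lemma~\ref{lem:quad} with $m=K+1$, and its rate is covered
by~\eqref{eq:cover}. The tail bound of that lemma gives the second half of (ii).
Applying its grid bound to each term of~\eqref{eq:daj}, and then
using~\eqref{eq:moments}, gives $\|\nabla A_\mu-\nabla A\|\le2\eps KL_PA$. Together
with~\eqref{eq:relative} and~\eqref{eq:score},
\[
\|\nabla\log A_\mu-\nabla\log A\|
\le\frac{\|\nabla A_\mu-\nabla A\|+|A_\mu-A|\,\|\nabla\log A\|}{A_\mu}
\le\frac{4\eps KL_P}{1-\eps}\le8\eps KL_P .
\qedhere
\]
\end{proof}

\emph{Part (a).} By~\eqref{eq:posterior},
$\ghat^\eps_\bullet=\E[(f(S_K)-c)\,\sigma(S_K,T)\mid\mathcal O]$. The variable inside
is square-integrable, by Lemma~\ref{lem:scores}(ii) and $\E L_P^2<\infty$. By
Lemma~\ref{lem:scores}(i), its conditional mean given $S_K$ is $g(S_K)$. Hence
$\E\,\ghat^\eps_\bullet=\nabla\JW$.

\emph{Part (b).} Put $\zeta=\nabla\log A_\mu(S_K)-\nabla\log A(S_K)$.
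From~\eqref{eq:finite} and~\eqref{eq:posterior},
\begin{equation}
\ghat^\eps_\bullet=\E[g(S_K)\mid\mathcal O]+\E[(f(S_K)-c)\,\zeta\mid\mathcal O].
\label{eq:split}
\end{equation}
Both terms are finite averages with the normalized weights of~\eqref{eq:finite}. On
full grids those weights are within $8\eps$ of $\pi_\bullet$ in $\ell^1$, and
$\|g\|\le2KL_PD$. So the first term is within $16\eps KL_PD$ of $\ghat_\bullet$. By
Lemma~\ref{lem:scores}(iii), the second has norm at most $8\eps KL_PD$.

\emph{Part (c).} Applying~\eqref{eq:finitevar} to each coordinate bounds the $\sd$ of
the first term in~\eqref{eq:split} by $\sqrt{\rho_\bullet+2\eps}\,\sd g(S_K)$. If
$T\in\Win$, then $\|\zeta\|\le8\eps KL_P$. Otherwise
$\zeta=\sigma(S_K,T)-\nabla\log A(S_K)$, and this case has conditional probability at
most $\eps$. By Lemma~\ref{lem:scores}(ii) and~\eqref{eq:score},
\[
\E\big[\|\zeta\|^2\mid S_K,P\big]\le(64\eps^2+10\eps+8\eps)K^2L_P^2\le50\,\eps K^2L_P^2 .
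\]
So the second term in~\eqref{eq:split} has $L^2$ norm at most
$8KD\sqrt{\eps\,\E L_P^2}$. The triangle inequality completes the proof. \qed

\end{document}
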